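\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\SF}{S_{\mathrm F}}
\newcommand{\SO}{S_{\mathrm O}}
\newcommand{\fF}{f_{\mathrm F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Free-configuration Biased Sampling:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence theorem for the kd-tree sampler of Bialkowski, Otte, and Frazzoli: almost surely, the sampling density tends almost everywhere to the uniform density on the free space. The reciprocal of the sampler's weight at a point is governed by a weighted mean of the waiting times for a free sample in the boxes containing that point. One convergent series shows that these waiting times are eventually one at almost every free point, and tend to infinity at almost every obstacle point.
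\end{abstract}

\section{Introduction}

This note reproves the main theorem on the sampler that Bialkowski, Otte, and Frazzoli introduced in \cite{iros}, under their hypotheses. The closest earlier work, and the simplest earlier proof known to us, is their revised analysis \cite[Theorem~17]{errata}. It passes through sixteen preliminary statements. It sorts nodes into free, obstacle, and mixed types, encloses each interior free point by $2d$ nearby cuts, finds the limiting mass of each type of node, and sums these limits over a changing set of leaves.

We replace those steps by following the boxes that contain one point, and we treat free points and obstacle points with the same estimate. This gives almost sure pointwise convergence inside the obstacles directly. The corresponding step \cite[Lemma~13]{errata} states only that the probability of sampling an obstacle tends to zero.

Several ingredients are borrowed. Proposition~\ref{prop:split} uses the argument of \cite[Lemma~3]{errata}, and formula~\eqref{eq:mean} extends the recurrence in \cite[Lemma~14]{errata} from free nodes to all nodes. Drawing samples in advance is the reward-stack device of bandit theory \cite[Section~4.6]{bandits}. Lemma~\ref{lem:sum} is a shrinking-cell estimate of the kind used for median trees and kd-trees in \cite[Chapter~20]{dgl}; Bazzani and Dasgupta \cite[Theorem~8]{bd} use the same sum and one-step inequality for median cuts. What we add is the reduction to waiting times and the series~\eqref{eq:series} that controls them. All borrowed ingredients are justified below.

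\section{Algorithm}

Write $|\cdot|$ for Lebesgue measure. The configuration space is a bounded axis-aligned box $S\subset\mathbb R^d$, partitioned into the free space $\SF$ and the obstacle space $\SO$. As in \cite{errata}, the boundaries of these sets have measure zero. (A bounded space of another shape is enclosed in a box, and the excess counts as obstacle.) The target density is $\fF=\one_{\SF}/|\SF|$, which presupposes $|\SF|>0$.

Each node $v$ of the kd-tree has a box $H_v$. A leaf also has weighted counts $T_v$ of samples and $F_v$ of free samples, and a mass\footnote{This is the definition in the text of \cite{errata}. The pseudocode there does not recompute a leaf's mass after a rejected sample. The proof covers that version too: put $m=0$ in \eqref{eq:mean}.}
\[
  M_v=|H_v|\,F_v/T_v .
\]
The tree starts as a root with box $S$ and both counts zero, and it grows by repeated calls to Algorithm~\ref{alg}. Points on a cut are assigned to the lower child. In \cite{errata}, line~1 is implemented by descending from the root and choosing each child in proportion to the total leaf mass in its subtree. The product of these branching probabilities telescopes to the one shown.

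\begin{algorithm}[t]
\small
\caption{One call to the sampler}\label{alg}
select a leaf $v$ with probability $M_v/\sum_{u\text{ leaf}}M_u$ (select the root if it is the only node)\;
draw $X$ uniformly from $H_v$\;
$T_v\leftarrow T_v+1$\;
\If{$X\in\SF$}{
  $F_v\leftarrow F_v+1$\;
  split $H_v$ by the hyperplane through $X$ orthogonal to axis $1+(\operatorname{depth}(v)\bmod d)$\;
  give each child $c$ the counts $(T_c,F_c)=\frac{|H_c|}{|H_v|}(T_v,F_v)$\;
}
\Return $X$\;
\end{algorithm}

\section{Analysis}

Let $f_n$ be the density of the next sample, given the first $n$ calls. The claim of \cite{errata} is that $\Prob(f_n(x)\to\fF(x))=1$ for almost every $x\in S$.\footnote{In \cite{errata} the index counts the points stored in the tree. Storing $n$ points takes at least $n$ calls, so convergence along all calls implies convergence in that indexing.}

Put $\rho_n(x)=M_v/|H_v|$, where $v$ is the leaf containing $x$ after $n$ calls. Once the root has split, $0<\rho_n\le1$, and lines 1--2 give
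\begin{equation}\label{eq:density}
  f_n(x)=\frac{\rho_n(x)}{\int_S\rho_n}.
\end{equation}
Our aim is therefore to show that $\rho_n\to\one_{\SF}$ almost everywhere.

It is convenient to draw all samples in advance. Give each node $v$ of the infinite binary tree its own independent sequence of independent uniform points of $[0,1]^d$. Rescaled to $H_v$, these are the \emph{trials} of $v$. The $i$-th selection of $v$ uses its $i$-th trial, and line~1 uses separate randomness. Unused points are independent of the past, so the law of the algorithm is unchanged.

Let the \emph{waiting time} $N_v$ be the index of the first free trial of $v$. That trial determines the boxes of the children. Thus boxes and waiting times are defined recursively, without reference to the order of selection, and $H_v$ depends only on the sequences of the proper ancestors of $v$.

Let $\mu_v=|H_v\cap\SF|$. Conditionally on $H_v$, if $\mu_v>0$, then:
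\begin{itemize}
\item[(a)] $N_v$ is geometric with success probability $\mu_v/|H_v|$. In particular, each of its values has probability at most $\mu_v/|H_v|$.
\item[(b)] The children have free volumes $U\mu_v$ and $(1-U)\mu_v$, with $U$ uniform on $(0,1)$. Indeed, the first free trial is uniform on $H_v\cap\SF$, so $U$ is the continuous distribution function of the cut coordinate, evaluated at that coordinate.
\end{itemize}
By induction from the root, almost surely $\mu_v>0$ and $N_v<\infty$ for every $v$.

Finally, let $\ell_v$ be the sum of the side lengths of $H_v$, which bounds its diameter. We write $H_k(x)$, $N_k(x)$, and $\ell_k(x)$ for the data of the node at depth $k$ whose box contains $x$. The root has depth $0$.

\begin{proposition}\label{prop:split}
Almost surely, the algorithm eventually creates and splits every node.
\end{proposition}
\begin{proof}
The root is selected until it splits. Any other leaf $v$ has a mass $M_v>0$, which stays fixed until $v$ is next selected. The total mass never exceeds $|S|$. Given the past, the next $t$ calls therefore all miss $v$ with probability at most $(1-M_v/|S|)^t$, which tends to $0$. So, almost surely, every leaf keeps being selected until it splits at its $N_v$-th selection. The claim follows by induction on depth.
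\end{proof}

\begin{proposition}\label{prop:mean}
Almost surely, the following hold for every $x\in S$. If $N_k(x)=1$ for all large $k$, then $\rho_n(x)\to1$. If $N_k(x)\to\infty$, then $\rho_n(x)\to0$.
\end{proposition}
\begin{proof}
Follow the quantities $T_v/|H_v|$ and $F_v/|H_v|$ for the current leaf $v$ containing $x$. Passing to a child changes neither (line~7). A trial at depth $i$ adds $w_i=1/|H_i(x)|$ to the first, and also to the second if the trial is free. Hence, if after $n$ calls the leaf has depth $k\ge1$ and has had $m$ rejected trials, then $0\le m<N_k(x)$ and
\begin{equation}\label{eq:mean}
  \frac1{\rho_n(x)}
  =\frac{\sum_{i<k}w_iN_i(x)}{\sum_{i<k}w_i}
  +\frac{m\,w_k}{\sum_{i<k}w_i}.
\end{equation}
By Proposition~\ref{prop:split}, $k\to\infty$ as $n\to\infty$. Since $w_i\ge1/|S|$, the sum of the weights diverges. The first term, a weighted mean of the $N_i(x)$, thus has the same limit as $N_i(x)$, whether that is $1$ or $\infty$. The second term is nonnegative, and it is zero when $N_k(x)=1$.
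\end{proof}

\begin{lemma}\label{lem:sum}
$\E\sum_v\mu_v\ell_v<\infty$, where $v$ ranges over the infinite tree.
\end{lemma}
\begin{proof}
Fix an axis. Let $s_v$ be the length of $H_v$ along it, and let $W_k$ be the sum of $\mu_vs_v$ over the nodes at depth $k$. A cut orthogonal to another axis preserves $s_v$ and divides $\mu_v$, so the two children together contribute $\mu_vs_v$ to $W_{k+1}$. A cut orthogonal to the fixed axis divides $s_v$ into $s'+s''$, and by (b) the children contribute
\[
  U\mu_vs'+(1-U)\mu_vs''\le\max(U,1-U)\,\mu_vs_v .
\]
Given $H_v$, the maximum has mean $3/4$. Cuts of the second kind occur at every $d$-th depth, so
\[
  \sum_{k\ge0}\E W_k\le\sum_{k\ge0}(3/4)^{\lfloor k/d\rfloor}W_0=4d\,W_0 .
\]
Now sum over the $d$ axes.
\end{proof}

\begin{theorem}\label{thm:main}
Almost surely, $f_n\to\fF$ almost everywhere in $S$. Equivalently, for almost every $x\in S$,
\[
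  \Prob\Bigl(\lim_{n\to\infty}f_n(x)=\fF(x)\Bigr)=1 .
\]
\end{theorem}
\begin{proof}
The two forms are equivalent by Fubini's theorem. Consider the series
\begin{equation}\label{eq:series}
  G(x)=\sum_{k\ge0}\ell_k(x)\left(\one_{\SF}(x)+\frac1{N_k(x)^2}\right).
\end{equation}
By (a), $|H_v|\,\E[N_v^{-2}\mid H_v]\le\mu_v\sum_{i\ge1}i^{-2}\le2\mu_v$. The boxes at each depth partition $S$, so integrating term by term and applying Lemma~\ref{lem:sum} gives
\[
  \E\int_S G
  =\E\sum_v\ell_v\Bigl(\mu_v+\frac{|H_v|}{N_v^{2}}\Bigr)
  \le3\,\E\sum_v\mu_v\ell_v<\infty .
\]
Thus, almost surely, $G(x)<\infty$ for almost every $x$. Take such an $x$. Because the boundaries have measure zero, we may assume that $x$ is interior to $\SF$ or to $\SO$.

If $x$ is interior to $\SF$, then $G(x)<\infty$ forces $\ell_k(x)\to0$. For all large $k$ the box $H_k(x)$ therefore lies in $\SF$, and $N_k(x)=1$.

If $x$ is interior to $\SO$, then $\ell_k(x)\ge\operatorname{dist}(x,\SF)>0$ for every $k$, because every box has positive free volume. So $G(x)<\infty$ forces $N_k(x)\to\infty$.

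By Proposition~\ref{prop:mean}, $\rho_n\to\one_{\SF}$ almost everywhere. Bounded convergence gives $\int_S\rho_n\to|\SF|$, and \eqref{eq:density} then gives $f_n\to\fF$ almost everywhere.
\end{proof}

\section{Summary}

The convergence theorem of \cite{errata} follows from the identity~\eqref{eq:mean}, which expresses the sampler's weight at a point through waiting times, and from the finiteness of the series~\eqref{eq:series}. At an interior free point, finiteness makes the boxes shrink, so the waiting times become one. At an interior obstacle point the diameters cannot tend to zero, so finiteness makes the waiting times diverge.

\end{document}
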